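# How Many Neurons Does One Neuron Save? A 5/4 Law for the Quadratic Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic neuron forms $|x|^2$ in one operation, whereas a layer of conventional ReLU neurons can only approximate it. Fan et al. attribute the efficiency of quadratic networks to this difference. We ask: *how wide must a conventional layer be to reproduce $|x|^2$ within $\epsilon$ on the unit ball of $\mathbb R^d$, when $d$ is large?* Counting linear regions gives the lower bound $d\epsilon^{-1/2}$, and random sampling gives about $d\epsilon^{-2}$. We show that the answer is $d\epsilon^{-5/4}$, up to logarithms that do not involve $d$. The upper bound holds in every dimension. The lower bound holds for each fixed $\epsilon$ as $d\to\infty$. It is unconditional for nonnegative output weights. For signed weights, it loses only a power of the logarithm of the amount of cancellation among the neurons.

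## 1 Introduction

Squared distances are a basic operation in pattern recognition. They underlie Gaussian classifiers, radial kernels and spherical decision boundaries. The quadratic neuron of [2],
$$\sigma\big((w_1\cdot x+b_1)(w_2\cdot x+b_2)+w_3\cdot(x\odot x)+b_3\big),\qquad \sigma(z)=\max(z,0),$$
has this operation built in: its power term equals $|x|^2$ when $w_3=(1,\dots,1)$.

Fan et al. [1] argue that such terms make quadratic networks efficient because conventional neurons have difficulty reproducing them. Their most dramatic experiment concerns concentric hyperspheres. One quadratic neuron separates the spheres, while trained conventional layers of hundreds of neurons fail. They explain the failure by an exponential width requirement. However, their parameter counts compare two upper bounds, so the size of the saving is left open. *How many conventional neurons, placed in one layer, is the power term worth?*

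We answer this question in the high-dimensional limit, with two contributions.

- We construct a conventional layer of width $O(d\epsilon^{-5/4}\log^{3/4}(1/\epsilon))$ that approximates $|x|^2$ uniformly on the unit ball (Theorem 1). This limits the saving that any quadratic form can offer.
- We prove that the exponent $5/4$ is optimal (Theorem 2). A network with a smaller exponent would have to cancel $\epsilon^{-\Omega(1)}$ leading bits when it adds its neurons.

## 2 Related Works

**Approximating squares.** Yarotsky [3] and Safran and Shamir [4] count linear pieces to show that one hidden layer needs width $\Omega(\epsilon^{-1/2})$ for a curved target. Coordinatewise approximation of $|x|^2$ forms the first layer in the depth separations of [4], [5]. Even powers of $|x|$ have approximations of width polynomial in $d$ and $1/\epsilon$ [6]. For our problem, these methods give the bounds $d\epsilon^{-1/2}$ and $d\log(2d)\epsilon^{-1/2}$ (Remark 2). Siegel [8] obtains optimal uniform rates for the ReLU variation space in fixed dimension.

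**Width proportional to the dimension.** Sampling neurons at random, as in [7], costs $\epsilon^{-2}$. For the norm $|x|$, Figiel, Lindenstrauss and Milman [9] obtain width linear in $d$, and Gordon [10] obtains $O(d\epsilon^{-2})$. These results already rule out an exponential requirement for spheres of fixed radii. Reis and Rothvoss [11] recently extended Gordon's bound to all zonotopes. We know of no earlier bound linear in $d$ with an exponent below $2$, and of no lower bound for $|x|^2$ with an exponent above $1/2$.

**Borrowed ideas.** Our construction combines classical dithering with the flatness of random frames, familiar from Kashin representations [12]. Lemma 2 uses Markov's inequality along random lines, as in [13], [14]. Entrywise thresholding does not preserve positivity of finite matrices [15]. We use standard operator algebra to recover positivity in the limit.

## 3 Theory of Efficiency

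### 3.1 Preliminaries

Throughout, $C,c>0$ are absolute constants, $\xi$ is a standard Gaussian vector, and $\|\cdot\|$ is the operator norm. For a tensor $T$ of order $r$, $\|T\|_*$ is the nuclear norm of $T$ viewed as a $d\times d^{r-1}$ matrix.

**Definition 1.** A conventional network of width $N$ is
$$f(x)=\ell(x)+\sum_{j=1}^Na_j\sigma(w_j\cdot x+b_j),$$
where $\ell$ is affine. Its *cancellation level* is
$$\kappa(f)=\sup_{|x|\le1}\sum_j|a_j|\,\sigma(w_j\cdot x+b_j).$$
Let $N(d,\epsilon,K)$ be the least width of a network on $\mathbb R^d$ with $\kappa(f)\le K$ and $\sup_{|x|\le1}|f(x)-|x|^2|\le\epsilon$. We always take $0<\epsilon<1/4$ and $K\ge2$.

We have $N(d,\epsilon,K)\ge d$, since a narrower network is affine on a diameter of the ball.

The bound on $\kappa$ is automatic in two cases.

- Suppose all $a_j\ge0$. Using $\sigma(z)=z+\sigma(-z)$, make all $b_j\le0$. Then $\kappa(f)\le\sup_{|x|\le1}[f(x)+f(-x)-2f(0)]\le3$.
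- Suppose the error stays below $2\epsilon$ under all relative perturbations of size $2^{-q}$ of the $a_j$. Replacing $a_j$ by $a_j+2^{-q}|a_j|$ shows that $\kappa(f)\le3\epsilon2^q$.

Let $\varphi_t$ be the density of $\mathcal N(0,t)$, and put $\psi_t=\sigma*\varphi_t$, so that $\psi_t''=\varphi_t$. Cramér's inequality for Hermite functions gives
$$|\psi_t^{(r)}(z)|\le\sqrt{r!}\;t^{-r/2}e^{-z^2/4}\qquad(r\ge2,\ 0<t\le1).\tag{1}$$

**Proposition 1 (Standard inequalities [16]–[18]).**

1. If $u$ is $L$-Lipschitz, then $\operatorname{Var}u(\xi)\le L^2$ and $\mathbb P(u(\xi)>\mathbb Eu+Ls)\le e^{-s^2/2}$.
2. An $M\times d$ standard Gaussian matrix has least singular value at least $\sqrt M-\sqrt d-s$ with probability at least $1-e^{-s^2/2}$.
3. A polynomial $u(\xi)$ of degree $k$ satisfies $\|u\|_{L^p}\le p^{k/2}\|u\|_{L^2}$ for $p\ge2$.
4. For smooth $u,v$ with bounded derivatives, $\operatorname{Cov}(u(\xi),v(\xi))=\sum_{r\ge1}\frac1{r!}\langle\mathbb E\nabla^ru,\mathbb E\nabla^rv\rangle$.
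5. (Markov) A polynomial $q$ of degree at most $p$ satisfies $|q^{(r)}(0)|\le p^{2r}\max_{[-1,1]}|q|$.

### 3.2 Efficiency: An Upper Bound on the Saving

**Theorem 1.** *For every $d\ge1$ and $0<\epsilon<1/4$,*
$$N(d,\epsilon,2)\le C\,d\,\epsilon^{-5/4}\log^{3/4}(1/\epsilon).$$
*The network has nonnegative output weights and constant $\ell$.*

**The sketch of proof.** We write $|x|^2$ as an average of $d/\epsilon$ squares of linear forms. For every $x$, the large terms carry only $O(\epsilon)$ of the average, so each square needs knots only on a short interval. We shift the knots independently for each form. The interpolation errors then average out, and about $\epsilon^{-1/4}$ knots per form suffice.

*Proof.* It is enough to reach error $C\epsilon$ for small $\epsilon$. Put $M=\lceil d/\epsilon\rceil$ and $T_0=\sqrt{2\log(1/\epsilon)}$.

**Step 1: Choose a flat frame.** Let $X$ be an $M\times d$ standard Gaussian matrix. For a unit vector $x$,
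$$\mathbb E\operatorname{dist}^2(Xx,[-T_0,T_0]^M)\le Me^{-T_0^2/2}\le2d.$$
This distance therefore exceeds $5\sqrt d$ with probability at most $e^{-9d/2}$.

Take a $1/2$-net of the sphere with at most $5^d$ points. With positive probability, the distance is at most $5\sqrt d$ on the whole net and the least singular value of $X$ is at least $\sqrt M/2$. Fix such an $X$, and let $u_1,\dots,u_M$ be the rows of $X(X^\top X/M)^{-1/2}$. The convex hull of the net contains the ball of radius $1/2$. By convexity, for all $|x|\le1$,
$$\frac1M\sum_j(u_j\cdot x)^2=|x|^2,\qquad\sum_j(|u_j\cdot x|-4T_0)_+^2\le400d.\tag{2}$$
Put $T=4T_0+2$. Then at most $400d$ indices satisfy $|u_j\cdot x|>T-1$.

**Step 2: Shift the knots.** The function $h(z)=z^2-(|z|-T)_+^2$ satisfies $0\le h''\le2$ and is affine on each side of $[-T,T]$. Set $s=(\epsilon/\log(1/\epsilon))^{1/4}$, and let $h_\theta$ be the piecewise linear interpolant of $h$ on $s(\mathbb Z+\theta)$.

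The error $e_\theta=h_\theta-h$ lies in $[0,s^2/4]$ and is $2$-Lipschitz. For $\theta$ uniform on $[0,1]$, we have $\mathbb Ee_\theta(z)=s^2/6$ whenever $|z|\le T-1$. With independent uniform $\theta_j$, define
$$f(x)=\frac1M\sum_jh_{\theta_j}(u_j\cdot x)-\frac{s^2}6.$$

**Step 3: Total error.** By Step 1, $|\mathbb Ef(x)-|x|^2|\le Cd/M\le C\epsilon$. For each $x$, Hoeffding's inequality gives
$$\mathbb P(|f(x)-\mathbb Ef(x)|>\epsilon)\le2e^{-32M\epsilon^2/s^4}\le2\epsilon^{32d}.$$
By (2), $f-\mathbb Ef$ is $4$-Lipschitz. A union bound over an $\epsilon$-net of at most $(3/\epsilon)^d$ points yields shifts with uniform error $C\epsilon$.

Each $h_{\theta_j}$ is convex and has at most $2T/s+3$ knots. It equals its nonnegative minimum plus a nonnegative combination of at most $2T/s+4$ ReLUs. Thus the width is at most $CMT/s$, and $\kappa(f)\le1+C\epsilon+s^2/6\le2$. ∎

**Remark 1.** Let $A=A_+-A_-$ be symmetric with $\|A\|\le1$. Then $f(A_+^{1/2}x)-f(A_-^{1/2}x)$ approximates $x^\top Ax$ within $2\epsilon$, so Theorem 1 covers every quadratic form. Also, thresholding $f$ separates the spheres of radii $1-\gamma$ and $1$ with $O(d\gamma^{-5/4}\log^{3/4}(2/\gamma))$ neurons.

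### 3.3 Efficiency: A Matching Lower Bound

**Theorem 2.** *For every $0<\epsilon<1/4$ and $K\ge2$,*
$$\liminf_{d\to\infty}\frac{N(d,\epsilon,K)}d\ \ge\ \frac{c\,\epsilon^{-5/4}}{\log^{33}(K/\epsilon)}.$$

**The sketch of proof.** We smooth the network with a Gaussian of variance $t$ and study its Hessian in a geometry where tiny inner products between neurons are replaced by zero. At $t=1$, long displacements show that the eigenvalues in this geometry are at most about $\epsilon$. As $t$ decreases to $\sqrt\epsilon$, the Hessian moves by only about $\sqrt{\epsilon d}$ in Frobenius norm. Its trace remains of order $d$, so its rank must be at least about $d/\epsilon$. At that scale, however, only about $\epsilon^{1/4}N$ neurons contribute.

Fix $\epsilon$ and $K$, let $\mu$ be the lower limit in the theorem, and put $\Lambda=\epsilon^{-5/4}$. We may assume $\mu<\Lambda$. Take admissible networks in dimensions $d_0\to\infty$ with $N/d_0\to\mu$ and $N\le\Lambda d_0$. Set
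$$d=\lceil d_0/2\rceil,\qquad p=\lceil10\log(K/\epsilon)\rceil,\qquad Q=K\Lambda d.$$
Then
$$Qe^{-p/2}\le\epsilon d.\tag{3}$$
From now on $d$ is large. The symbols $O(\cdot)$ and $o(\cdot)$ may hide dependence on $\epsilon$, $K$ and the chosen sequence, while $C$ and $c$ remain absolute. We need three lemmas.

**Lemma 1 (Normal form).** *There is a network $F=\ell+\sum_ja_j\sigma(\beta_j)$ on $\mathbb R^d$ of width at most $N$, with $\beta_j(x)=w_j\cdot x+b_j$ and $|w_j|=1$, and there are $\lambda_j\in(0,1]$, such that:*

*(a) $F$ is $O(d^{3/2})$-Lipschitz, and $|F(x)-|x|^2|\le C\epsilon d$ for $|x|\le20\sqrt d$;*

*(b) $\sum_j|a_j|\lambda_j^{-1}(1+|\beta_j(y)|)^{-2}\le CQ$ for $|y|\le10\sqrt d$;*

*(c) $\|\sum_j\lambda_j^2w_jw_j^\top\|\le2\Lambda$.*

*Proof.* Put $R=100\sqrt d$ and write $R^2f(x/R)$ with unit vectors $w_j$. Neurons with $|b_j|>20\sqrt d$ are affine on the ball of radius $20\sqrt d$. Absorb these affine functions into $\ell$. Fix $|y|\le10\sqrt d$. The remaining neurons satisfy $|\beta_j(y)|\le30\sqrt d$.

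Let $1\le B\le30\sqrt d$. Let the $\zeta_k$ be independent, equal to each of $\pm2B$ with probability $1/(8\Lambda B^2)$, and zero otherwise. The vector $X_j=\sum_{k\ne j}\zeta_kw_k$ is symmetric, and $\mathbb E|X_j|^2\le2d$. So with probability at least $1/4$, both $|X_j|\le2\sqrt d$ and $w_j\cdot X_j\ge0$.

If also $\zeta_j=2B$ and $|\beta_j(y)|\le B$, then $x=y+\sum_k\zeta_kw_k$ satisfies $|x|\le R$ and $\beta_j(x)\ge B$. Taking expectations in $\mathbf 1_{|x|\le R}\sum_j|a_j|\sigma(\beta_j(x))\le KR^2$ gives
$$\sum_{j:\,|\beta_j(y)|\le B}|a_j|\le CQB.$$
Dyadic summation gives (b) with $\lambda_j=1$. We also get $\sum|a_j|=O(d^{3/2})$. Since the network is $O(d)$ on the ball of radius $20\sqrt d$, the slope of $\ell$ is $O(d^{3/2})$ as well. This gives (a).

Finally, restrict the network to the span of the $d$ lowest eigenvectors of $\sum w_jw_j^\top$. Their eigenvalues are at most $2\Lambda$. Let $\lambda_j$ be the length of the projection of $w_j$, and absorb the neurons with $\lambda_j=0$ into $\ell$. Renormalizing replaces $a_j$ by $\lambda_ja_j$ and $\beta_j$ by $\beta_j/\lambda_j$. All three claims follow. ∎

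Define the smoothed error
$$g_t(y)=\mathbb E\big[F(y+\sqrt t\xi)-|y+\sqrt t\xi|^2\big]=\ell(y)+\sum_ja_j\psi_t(\beta_j(y))-|y|^2-td.$$
By (a) and the exponential smallness of $\mathbb P(|\xi|>10\sqrt d)$,
$$|g_t(y)|\le C\epsilon d\qquad(|y|\le10\sqrt d,\ 0<t\le1).\tag{4}$$

**Lemma 2 (Derivatives of the error).** *For $|y|\le3\sqrt d$, $0<t\le1$ and $r\ge2$,*
$$\|\nabla^rg_t(y)\|_*\le C\epsilon d\,\sqrt{r!}\,\big(Cp^3/\sqrt t\big)^r.$$

*Proof.* Write $T=\nabla^rg_t(y)$ and $\beta_j=\beta_j(y)$. If $r>p/2$, then (1) and (b) give $\|T\|_*\le CQ\sqrt{r!}\,t^{-r/2}$, and (3) finishes the proof. Assume $r\le p/2$.

Let $u$ be a random vector such that
$$\|w_j\cdot u\|_{L^p}\le1/e\ \text{ for all }j,\qquad\big\||u|\big\|_{L^p}\le\sqrt d/e.\tag{5}$$
We claim that
$$\mathbb E|T(u,\dots,u)|\le C\epsilon d\sqrt{r!}\,p^{2r}t^{-r/2}.\tag{6}$$
Call $j$ *bad* if $|w_j\cdot u|>1$. Then $\mathbb E[|w_j\cdot u|^k\mathbf 1_{j\text{ bad}}]\le e^{-p}$ for $k\le p$.

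Put $\gamma(s)=g_t(y+s\sqrt t\,u)$ for $|s|\le1$. We obtain a polynomial $q$ of degree at most $p$ from $\gamma$ by two replacements.

- If $j$ is not bad, replace its term by its Taylor polynomial of degree $p$. By (1), the error is at most $|a_j|e^{-\beta_j^2/4}\sum_{k>p}(k!)^{-1/2}\le Ce^{-p}|a_j|e^{-\beta_j^2/4}$.
- If $j$ is bad, replace $\psi_t(\beta_j+z)$ by $(\beta_j+z)\mathbf 1_{\beta_j>0}$, where $z=s\sqrt t\,w_j\cdot u$. The error is at most $|a_j|\psi_t(|z|-|\beta_j|)\le C|a_j||w_j\cdot u|^3(1+|\beta_j|)^{-2}$. Here we used $\sigma(x-B)\le(1+|x|)^3(1+B)^{-2}$ for $B\ge0$.

By (b) and (1),
$$\mathbb E\max_{[-1,1]}|\gamma-q|\le CQe^{-p},\qquad\mathbb E|\gamma^{(r)}(0)-q^{(r)}(0)|\le C\sqrt{r!}\,Qe^{-p}.$$
On the event $|u|\le\sqrt d$, (4) and Markov's inequality give $|q^{(r)}(0)|\le p^{2r}(C\epsilon d+\max|\gamma-q|)$. The complementary event has probability at most $e^{-p}$, and we always have
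$$|\gamma^{(r)}(0)|\le2|u|^2+\sqrt{r!}\sum_j|a_j|e^{-\beta_j^2/4}|w_j\cdot u|^r.$$
By Cauchy–Schwarz, that event contributes at most $C\sqrt{r!}\,Qe^{-p/2}$ to $\mathbb E|\gamma^{(r)}(0)|$. Now (3) gives (6).

Choose a $d\times d^{r-1}$ matrix $Z$ with $\|Z\|\le1$ and $\langle T,Z\rangle=\|T\|_*$. Let $v_1,\dots,v_{r-1}$ be independent standard Gaussian vectors, and let $v_r=Z(v_1\otimes\dots\otimes v_{r-1})$. Then
$$\mathbb ET(v_1,\dots,v_r)=\|T\|_*,\qquad\mathbb Ev_rv_r^\top\preceq I.$$
Put $\tilde v_k=p^{-1/2}v_k$ for $k<r$ and $\tilde v_r=p^{-(r-1)/2}v_r$. By Proposition 1(3) and Minkowski's inequality, every vector $u=(er)^{-1}\sum_k\pm\tilde v_k$ satisfies (5). The polarization identity therefore bounds $\|T\|_*$ by $p^{r-1}(er)^r/r!$ times the right side of (6). ∎

The last lemma makes the geometry in the sketch precise. Fix a free ultrafilter $\omega$ on the sequence of dimensions. Consider sequences $X=(X_d)$ of complex $N\times N$ matrices with bounded operator norm, and put
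$$\tau(X)=\lim_\omega d^{-1}\operatorname{tr}X_d,\qquad\|X\|_2^2=\tau(X^*X).$$
Let $\mathcal M$ be the algebra of these sequences modulo those with $\|X\|_2=0$. Call a sequence *sparse* if its rows and columns have a bounded number of nonzero entries. Sparse sequences form a unital $*$-algebra.

**Proposition 2 (see [19]).** *The algebra $\mathcal M$ is a von Neumann algebra with faithful normal finite trace $\tau$. The rank of an element, meaning the trace of its support projection, does not increase under multiplication. The sparse sequences are $\|\cdot\|_2$-dense in the von Neumann subalgebra $\mathcal L$ that they generate. The orthogonal projection $X\mapsto\widehat X$ maps $\mathcal M$ onto $\mathcal L$, preserves $\tau$ and positivity, and satisfies $\widehat{AXB}=A\widehat XB$ for $A,B\in\mathcal L$.*

**Lemma 3 (Thresholding).** *Let $X^\theta$ be obtained from $X$ by setting the entries of modulus less than $\theta$ to zero. Then $\|X^\theta-\widehat X\|_2\to0$ as $\theta\downarrow0$.*

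*Proof.* Each row and column of $X_d^\theta$ has at most $\|X_d\|^2/\theta^2$ nonzero entries. Thus $X^\theta$ is bounded and sparse. For $\theta'<\theta$,
$$\|X^{\theta'}-X^\theta\|_2^2=\|X^{\theta'}\|_2^2-\|X^\theta\|_2^2.$$
The norms on the right are monotone and bounded, so $X^\theta$ converges in the Hilbert space completion of $\mathcal L$. For every sparse $S$, $|\tau(S^*(X-X^\theta))|=O(\theta)$. Hence the limit is $\widehat X$. ∎

*Proof of Theorem 2.*

**Step 1: Choose a base point.** Let $y_0$ minimize $g_1(y)+C_1\epsilon|y|^2$ over $|y|\le10\sqrt d$. By (4), $|y_0|\le\sqrt d$ for a suitable absolute constant $C_1$. Minimality gives
$$g_1(y_0+v)+g_1(y_0-v)-2g_1(y_0)\ge-2C_1\epsilon|v|^2\qquad(|v|\le\sqrt d).$$
By Lemma 2, $v^\top\nabla^2g_1(y_0)v\le C\epsilon p^6|v|^2$ on a subspace $E$ of codimension at most $d/100$.

Write $\beta_j=\beta_j(y_0)$ and
$$\rho_j(z)=a_j\big[\varphi_1(\beta_j)z^2-\psi_1(\beta_j+z)-\psi_1(\beta_j-z)+2\psi_1(\beta_j)\big].$$
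Subtracting the two inequalities cancels the quadratic part of $g_1$. With $\eta=C\epsilon p^6$, we obtain
$$\sum_j\rho_j(w_j\cdot v)\le\eta|v|^2\qquad(v\in E,\ |v|\le\sqrt d).\tag{7}$$

**Step 2: Sort the neurons.** Pass to a subsequence on which $d^{-1}\#\{j:|\beta_j|\le B\}$ converges for every integer $B$, and take $\omega$ on this subsequence. The limits are bounded and increase with $B$. So there are a constant $B_0$ and numbers $B_d\to\infty$ such that at most $d/100$ neurons have $B_0<|\beta_j|\le B_d$. By (b), all but $d/100$ of the neurons with $|\beta_j|\le B_0$ satisfy $|a_j|\le A\lambda_j$, where $A=O(1)$.

Call the neurons in these two small sets *exceptional*. Call those with $|\beta_j|>B_d$ *far*, and let $J$ index all the others. By (b),
$$\sum_{j\text{ far}}|a_j|e^{-\beta_j^2/6}=o(d).\tag{8}$$

Let $V_*\subset E$ consist of the vectors orthogonal to all exceptional $w_j$ and to the top $\lfloor d/100\rfloor$ eigenvectors of $\sum w_jw_j^\top$. Its codimension is at most $d/25$. Let $\Pi_*$ be the projection onto $V_*$. Let $W$ be the $N\times d$ matrix with rows $w_j$ for $j\in J$ and zero rows otherwise. Then $\|W\Pi_*\|=O(1)$.

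Call $y$ *regular* if $|y|\le3\sqrt d$ and $\sum_{j\text{ far}}|a_j|e^{-\beta_j(y)^2/4}\le\epsilon d$. Put
$$g_t^J(y)=\sum_{j\in J}a_j\psi_t(\beta_j(y))-|y|^2.$$
For regular $y$ and $r\ge2$, Lemma 2 and (1) give
$$\|\Pi_*\nabla^rg_t^J(y)\|_*\le C\epsilon d\sqrt{r!}\,(Cp^3/\sqrt t)^r.\tag{9}$$
Here $\Pi_*$ acts on the first index and annihilates the exceptional neurons.

**Step 3: Reduce the smoothing along a random path.** Let $\vartheta=cp^{-6}$ with $c$ small, and let $t_i=(1-\vartheta)^i$. Let $m$ be the first index with $t_m\le\sqrt\epsilon$. Then
$$t_m\ge\sqrt\epsilon/2,\qquad m\le Cp^7,\qquad\sum_{i<m}t_i^{-1}\le Cp^6/\sqrt\epsilon.$$
Put $y_{i+1}=y_i+\sqrt{\vartheta t_i}\,\xi_i$ with independent standard Gaussian $\xi_i$. Since $y_i\sim\mathcal N(y_0,(1-t_i)I)$, we have $\mathbb Ee^{-\beta_j(y_i)^2/4}\le e^{-\beta_j^2/6}$. By (8), all of $y_0,\dots,y_m$ are regular with probability $1-o(1)$.

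Let $D_i$ be the diagonal matrix with entries $a_j\varphi_{t_i}(\beta_j(y_i))$ for $j\in J$ and zero otherwise. These entries are $O(1)$. Put $H_i=W^\top D_iW$. The semigroup property shows that $D_i$ is a martingale.

Condition on a regular $y_i$, and let $T_r$ be the matrix $\Pi_*\nabla^rg^J_{t_i}(y_i)$. By Proposition 1(4),
$$S_i:=\mathbb E\big[\Pi_*(H_{i+1}-H_i)^2\Pi_*\big]=\sum_{r\ge1}\frac{(\vartheta t_i)^r}{r!}T_{r+2}T_{r+2}^\top.$$
The map $S\mapsto\operatorname{tr}S^{1/2}$ is subadditive on positive matrices. Hence (9) gives
$$\operatorname{tr}S_i^{1/2}\le\frac{C\epsilon dp^6}{t_i}\sum_{r\ge1}(r+2)(Cp^3\sqrt\vartheta)^r\le\frac{C\epsilon dp^6}{t_i}.$$
Remove the top $k=\lfloor d/(100m)\rfloor$ eigenvectors of $S_i$ from $V_*$. Call the remaining subspace $V_i$ and its projection $\Pi_i$. Since $\operatorname{tr}(\Pi_iS_i)\le(\operatorname{tr}S_i^{1/2})^2/(k+1)$,
$$\mathbb E\|\Pi_i(H_{i+1}-H_i)\Pi_i\|_F^2\le\alpha_i^2d,\qquad\alpha_i=\frac{C\epsilon p^{10}}{t_i}.\tag{10}$$
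Note that $\sum_{i<m}\alpha_i\le C\sqrt\epsilon\,p^{16}$.

**Step 4: Remove small inner products and fix the path.** Keep the conditioning on $y_i$. Put $\Gamma_i=W\Pi_iW^\top$, so that $\|\Gamma_i\|=O(1)$. Let $\delta$ be the vector of diagonal entries of $D_{i+1}-D_i$. The squared norm in (10) equals $\sum_{j,l}\delta_j\delta_l(\Gamma_i)_{jl}^2$.

The vector $\delta$ has mean zero and entries $O(1)$. By (c) and $|a_j|\le A\lambda_j$, it is an $O(1)$-Lipschitz function of $\xi_i$. Its covariance thus has operator norm $O(1)$ and Frobenius norm $O(\sqrt d)$. The matrix with entries $(\Gamma_i)_{jl}^2\mathbf 1_{|(\Gamma_i)_{jl}|<\theta}$ has Frobenius norm $O(\theta\sqrt d)$. Consequently,
$$U_{i,\theta}:=\sum_{j,l}\delta_j\delta_l(\Gamma_i^\theta)_{jl}^2\qquad\text{satisfies}\qquad\mathbb EU_{i,\theta}\le\alpha_i^2d+O(\theta d).$$

The matrix of this quadratic form has row sums $O(1)$. So $U_{i,\theta}$ is $O(\sqrt d)$-Lipschitz in $\xi_i$ and has variance $O(d)$, uniformly in $\theta$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
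$$U_{i,1/k}\le\alpha_i^2d+O(d/k)+d^{3/4}\qquad\text{for all }i<m\text{ and integers }1\le k\le d^{1/4}.\tag{11}$$

Call $j\in J$ *active* if $|\beta_j(y_m)|\le2\sqrt{pt_m}$, and let $n$ be the number of active neurons. Each $\beta_j(y_m)$ is Gaussian with variance at least $1/2$. Thus, with probability at least $1/2$,
$$n\le CN\sqrt p\,\epsilon^{1/4}.\tag{12}$$
For each large $d$, fix a path of regular points that satisfies (11) and (12).

Write $D_m=D'+D''$, where $D'$ holds the active entries. Inactive neurons satisfy $\varphi_{t_m}(\beta_j(y_m))\le t_m^{-1/2}e^{-p}e^{-\beta_j(y_m)^2/4}$. So (b) and (3) give
$$\operatorname{tr}|D''|\le C\sqrt\epsilon\,d.\tag{13}$$

Let $\Pi$ be the projection onto $\bigcap_{i<m}V_i$, a subspace of dimension at least $0.95d$. Put $\Gamma=W\Pi W^\top$. Then $\Gamma\preceq\Gamma_i$ for all $i$. Applying (9) with $r=2$ gives
$$\operatorname{tr}(D_m\Gamma)=\operatorname{tr}(\Pi H_m)\ge(1.9-C\sqrt\epsilon\,p^6)\,d.\tag{14}$$

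Now pass to $\mathcal L$, where $0\le\widehat\Gamma\le\widehat\Gamma_i$. Define the limiting Hessians
$$\mathcal H_i=\widehat\Gamma^{1/2}D_i\widehat\Gamma^{1/2}.$$
With $\Delta=D_{i+1}-D_i$, positivity, Lemma 3 and (11) give
$$\|\mathcal H_{i+1}-\mathcal H_i\|_2^2=\tau(\Delta\widehat\Gamma\Delta\widehat\Gamma)\le\tau(\Delta\widehat\Gamma_i\Delta\widehat\Gamma_i)=\lim_{k\to\infty}\lim_\omega\frac{U_{i,1/k}}d\le\alpha_i^2.\tag{15}$$

**Step 5: Show that $\mathcal H_0\le\eta$.** Let $Z$ be a real sparse sequence, and let $u_1,\dots,u_N$ be the columns of $\Pi W^\top Z$. They lie in $V_*$ and satisfy
$$\Big\|\sum_lu_lu_l^\top\Big\|=O(1),\qquad\sum_l|u_l|^2=\operatorname{tr}(Z^\top\Gamma Z).$$
For $j\in J$, we have $w_j\cdot u_l=Y_{jl}$, where $Y=\Gamma Z$.

Fix $s>1$, apply (7) to each $v=su_l$, and sum over $l$. Exceptional neurons contribute zero. For far neurons and bounded $z$, we have $|\rho_j(z)|\le2|a_j|z^2e^{-\beta_j^2/4}$ once $d$ is large. By (8), they contribute $o(d)$. Thus
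$$\lim_\omega\frac1d\sum_{j\in J}\sum_l\frac{\rho_j(sY_{jl})}{s^2}\le\eta\,\tau(Z^*\widehat\Gamma Z).\tag{16}$$

For $j\in J$, Taylor's theorem and the Lipschitz property of $\psi_1$ give
$$\rho_j(z)=O(z^4),\qquad\rho_j(z)=(D_0)_{jj}z^2+O(\min(z^2,|z|)).$$
Split the normalized sum in (16) into three ranges.

- Entries with $|Y_{jl}|<s^{-2}$ contribute $O(s^{-2})$.
- Entries with $s^{-2}\le|Y_{jl}|<s^{-1/2}$ contribute $O(\|Y^{s^{-2}}-Y^{s^{-1/2}}\|_2^2)$.
- The remaining entries contribute $\tau((Y^\theta)^*D_0Y^\theta)+O(s^{-1/2})$, where $\theta=s^{-1/2}$.

Let $s\to\infty$. By Lemma 3 and $\widehat Y=\widehat\Gamma Z$, we obtain
$$\tau(Z^*\mathcal BZ)\ge0,\qquad\mathcal B:=\eta\widehat\Gamma-\widehat\Gamma D_0\widehat\Gamma=\widehat\Gamma^{1/2}(\eta-\mathcal H_0)\widehat\Gamma^{1/2}.$$
By Lemma 3, $\mathcal B$ is a limit in trace norm of real symmetric sequences. The inequality therefore extends to complex sparse $Z$, and by density to all $Z\in\mathcal L$. Hence $\mathcal B\ge0$. Since $\mathcal H_0$ vanishes on the kernel of $\widehat\Gamma$, it follows that $\mathcal H_0\le\eta$.

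**Step 6: Count the neurons.** Put $\nu=\lim_\omega n/d$. Let $P$ be the support projection of $\widehat\Gamma^{1/2}D'\widehat\Gamma^{1/2}$, so that $\tau(P)\le\nu$. Since $\Gamma_{jj}\le1$, (13) gives
$$|\tau((1-P)\mathcal H_m)|\le\tau(|D''|\widehat\Gamma)=\tau(|D''|\Gamma)\le C\sqrt\epsilon.$$
Also $\tau(\mathcal H_m)=\tau(D_m\Gamma)$. Combining (14), Step 5, Cauchy–Schwarz and (15),
$$1.9-C\sqrt\epsilon\,p^6\le\tau(P\mathcal H_m)\le\eta\nu+\sqrt\nu\sum_{i<m}\alpha_i\le Cp^6\epsilon\nu+Cp^{16}\sqrt{\epsilon\nu}.$$

If $\sqrt\epsilon\,p^6$ is below a small absolute constant, this forces $\nu\ge c\epsilon^{-1}p^{-32}$. By (12), $\nu\le C\mu\sqrt p\,\epsilon^{1/4}$. Hence $\mu\ge c\epsilon^{-5/4}p^{-33}$.

Otherwise $\epsilon^{-5/4}\le Cp^{15}$, and the same conclusion follows from $\mu\ge1$. ∎

**Remark 2 (Order of limits).** Table 1 compares our results with two elementary bounds.

For the lower bound, every linear region of an $\epsilon$-approximant meets the ball in a set of diameter at most $\sqrt{8\epsilon}$. There are at most $(eN/d)^d$ regions, so comparing volumes gives $N\ge cd\epsilon^{-1/2}$.

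For the upper bound, interpolate each $x_i^2$ at the knots $d^{-1/2}\sinh(k\sqrt\epsilon)$, $k\in\mathbb Z$. The error per coordinate is at most $C\epsilon(x_i^2+1/d)$, so width $Cd\log(2d)\epsilon^{-1/2}$ suffices.

These two bounds suggest that the factor $\log d$ might simply be removable. Theorem 2 shows that, with bounded cancellation, removing it raises the exponent from $1/2$ to $5/4$. The coordinatewise construction also shows that the new regime cannot begin before $\log d$ reaches $\epsilon^{-3/4}$, up to logarithms.

**Table 1.** Width needed to form $|x|^2$ within $\epsilon$ on the unit ball. Powers of $\log(K/\epsilon)$ are omitted.

| Network | Method | Width |
|---|---|---|
| Quadratic [1], [2] | power term | $1$ |
| Conventional | region counting | $\gtrsim d\epsilon^{-1/2}$ |
| Conventional | coordinatewise interpolation | $\lesssim d\log(2d)\,\epsilon^{-1/2}$ |
| Conventional | random sampling | $\lesssim d\epsilon^{-2}$ |
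| Conventional | Theorem 1, all $d$ | $\lesssim d\epsilon^{-5/4}$ |
| Conventional | Theorem 2, $d\to\infty$ | $\gtrsim d\epsilon^{-5/4}$ |

## 4 Discussion and Conclusion

In the high-dimensional limit, the power term of one quadratic neuron is worth $d\,\epsilon^{-5/4+o(1)}$ conventional neurons in one layer. This holds for all networks with nonnegative output weights, and for signed networks whenever $\log K=\epsilon^{-o(1)}$. It confirms the thesis of [1] that the saving is intrinsic, and it shows that the saving is linear in the dimension. The exponent has two sources: about $d/\epsilon$ directions are needed, and each carries about $\epsilon^{-1/4}$ knots.

Several questions remain. We have not determined the logarithmic factors, and the proof of Theorem 2 gives no explicit threshold for $d$. The lower bound does not cover signed networks whose cancellation level grows with $d$, or classifiers that need only the correct sign on two spheres.
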